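# What Guided Beckmann Training Selects: Midpoint Walls, Blends and the Weak-Guidance Output Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable Beckmann Maps guide a one-step generator with its own conditional and null predictions. The guided loss can have a continuum of zeros with different output laws, and it has been open which one training selects. We study this question for the idealized population update: function-space training with a clean boundary condition, a frozen null branch and vanishing smoothing. For any data and guidance strength, a piecewise continuous limit obeys a midpoint rule on its $C^1$ jump surfaces, away from the data and from jumps of the null map. For finite datasets and training started from the unguided map, we compute the output law to first order in the guidance, assuming that the unguided flow is Morse–Smale without closed orbits and that the null field is almost everywhere transverse to its basin walls. The law consists of a transfer of mass between data points and of *blends*, distributed uniformly on segments between data points. Adding one sufficiently rare point, almost anywhere, to a finite class of at least two points forces blends under weak guidance. Jittering the input of the guidance correction removes the first-order blends and keeps the transfer. In the two-mode example we identify the limit at all but finitely many guidance strengths. We show that the minority mode disappears at a finite strength as the boundary region shrinks, and that the objective can select any interior member of the continuum.

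## 1 Introduction

A Beckmann map sends noise to the endpoint of an autonomous flow and is learned directly from data with a stop-gradient loss [2]. Unneberg et al. [1] made these maps competitive one-step generators, largely through a version of classifier-free guidance [3] in which the map's own predictions replace the denoisers. The guided flow therefore depends on the map being trained.

This feedback leaves the generated law undetermined. For two data points, [1] constructs a continuum of maps that have zero loss, predict the endpoints of their own flows, and generate different laws. One of them is the unguided map. That work asks which map training selects and whether the objective can control the choice. Its existence theorem holds near the data and does not settle these questions, since the competing maps agree there.

We study the training dynamics. With $\kappa=1-\omega^{-1}$, where $\omega$ is the guidance strength, the population update is

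$$\partial_tT=\bigl(V+\kappa(T-T_\emptyset)\bigr)\cdot\nabla T .$$

This is a vector Burgers equation, and a wall between two basins is a discontinuity of its solution. Where the feedback compresses the wall, it is a shock, positioned by the average of the two adjacent predictions. Where the feedback stretches the wall, it opens into a layer of inputs that are mapped between the two data points. In the second case the trained map is not an endpoint map.

The system is not in conservation form, and the trained maps come with no uniform bound on their variation. Our proofs use the fact that a single scalar component of $T$ can still be compared with a one-dimensional Burgers solution, whatever the other components do.

Our contributions are:

1. **A selection rule.** At any guidance strength, regular jumps of a training limit satisfy a midpoint rule wherever $V$ and $T_\emptyset$ are continuous (Theorem 1).
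2. **The output law.** For finite data and weak guidance, we compute the trained map near each nondegenerate wall that the null field crosses (Theorem 2). For Morse–Smale flows with such walls, this gives the full first-order law (Theorem 3).
3. **Blends caused by guidance.** One rare point forces an off-data error of order $\kappa$, which survives vanishing smoothing and unlimited training (Theorem 4). This result does not need the Morse–Smale assumption.
4. **Control by the objective.** For two modes, a link function in the correction chooses the limit (Theorem 5). In the setting of Theorem 3, a jitter removes the first-order blends (Theorem 6).

### 1.1 Related work

**Stop-gradient training.** The transport equation for unguided Beckmann training appears in [2]. Shen et al. [4] prove uniqueness and convergence for function-space training of flow maps; see also Nath et al. [5]. In these works the target is the flow map of a fixed velocity. Here the velocity contains the endpoint prediction, so characteristics can collide.

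**Guided laws and off-data samples.** The output of ordinary guidance has been analyzed for particular mixtures [6, 7], and [8] studies which combinations of exact guided velocities leave a finite training set. Aithal et al. [9] attribute mode interpolation to the smoothness of learned scores. The blends found here remain when the smoothing is removed. Their geometric cause is a non-monotone basin wall, a phenomenon that Pierret et al. [10] exhibit for time-dependent flow matching. Sarkar [11] studies a different Burgers equation, satisfied by the score in diffusion time.

**Selection by viscosity.** We use Kružkov's scalar theory [12] and the classical method of traveling-wave barriers. The midpoint rule is the Rankine–Hugoniot condition for Vol'pert's averaged product [13]. Viscous limits of nonconservative systems are known in one dimension for small variation [14], and near a given stable multidimensional shock [15]. Entropy solutions also select equilibria of a scalar mean-field game [16]. These results do not cover the multi-phase, long-time limit needed here.

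## 2 Guided Beckmann maps and their training flow

Let $d\ge2$, and let $\mu_0=\rho_0\,dx$ be the standard Gaussian. For a data law $\mu$, the linear interpolant gives [1, 2]

$$K(x,z)=\int_1^\infty s^{d-1}\rho_0\bigl(z+s(x-z)\bigr)ds,\qquad h=\int K(\cdot,z)\,\mu(dz),$$

$$J(x)=\int(z-x)K(x,z)\,\mu(dz),\qquad V=J/h .$$

The current $J$ is linear in $\mu$, and off the data it satisfies

$$\nabla\cdot(hV)=\rho_0. \tag{1}$$

Unmarked quantities refer to the class law $\mu^c$, and the mark $\emptyset$ to the null law. We write $\Phi_\tau$ for the flow of $V$.

Except in Theorem 1, both laws are finite, and $\mu^c=\sum_ip_i\delta_{z_i}$. Each atom is a sink with an open basin. By [2, Proposition 1], the complement $S$ of the basins is Lebesgue null, and the endpoint map $T_c$ sends $\mu_0$ to $\mu^c$. The same holds for the null map $T_\emptyset$.

The stopped variation of the guided transport loss in the direction $H$ is [1]

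$$-2\int H\cdot\Bigl[\bigl(V+\kappa(T-T_\emptyset)\bigr)\cdot\nabla T\Bigr]h\,dx .$$

Descent in $L^2(h\,dx)$ gives the equation of Section 1. To define it across jumps, we add a smoothing term that is later removed.

**Training flow.**

$$\partial_tT=\bigl(V+\kappa(T-N^\varepsilon)\bigr)\cdot\nabla T+\varepsilon\Delta T. \tag{2}$$

We model the clean boundary loss by imposing $T=z_i$ on $\bar B(z_i,r)$, and solve (2) outside these balls. The radius is any $0<r\le r_0$, where $r_0$ is fixed so that $V\cdot(x-z_i)\le-\frac12|x-z_i|^2$ on $B(z_i,3r_0)$.

As in the recipe of [1], guidance starts after unguided training. We take the initial value to be a smoothing of $T_c$ that matches the boundary values, and the frozen null branch $N^\varepsilon$ to be a smoothing of $T_\emptyset$. Here a *smoothing* is a uniformly bounded family of smooth maps with the following property: as $\varepsilon\to0$ and $x^\varepsilon\to x$, all limits of its values at $x^\varepsilon$ lie in the convex hull of the atoms whose basins have $x$ in their closure. Mollification is an example.

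Our statements hold for every bounded classical solution $T_t=T(t,\cdot)$. We remove the smoothing first and then let training time grow. We say that $F\to F_0$ *under weak guidance* if

$$\lim_{\kappa\to0}\ \limsup_{t\to\infty}\ \limsup_{\varepsilon\to0}\ |F-F_0|=0 .$$

## 3 The map selected by training

### 3.1 The midpoint rule

The almost-everywhere conservation equation of [1] does not constrain jumps. Training does.

**Theorem 1 (Midpoint rule).** *Let $0<\kappa<1$, and let $V$ and $T_\emptyset$ be continuous on an open set $O$. Let $T_k$ be uniformly bounded classical solutions of (2) on $(-1,1)\times O$, with $\varepsilon_k\to0$ and null branches converging uniformly to $T_\emptyset$. Suppose that $T_k$ converges to a time-independent map, locally uniformly off a $C^1$ hypersurface $\Gamma$. If the limit has one-sided limits $T_+\ne T_-$ at $x_0\in\Gamma$, and $n$ is the unit normal pointing to the plus side, then*

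$$n\cdot\Bigl[V+\kappa\Bigl(\frac{T_++T_-}{2}-T_\emptyset\Bigr)\Bigr](x_0)=0,\qquad n\cdot(T_+-T_-)\ge0. \tag{3}$$

The proof is in Appendix A.3. After a shift of time, the theorem applies to any order of the limits in $t$ and $\varepsilon$, and to stationary points. It covers manifold data. It assumes only boundedness of $T_k$ inside the transition layer.

### 3.2 The trained map near a wall

We next compute the limit without assuming that training converges. A *wall* is the stable manifold $\Gamma$ of a hyperbolic zero of $V$ with one unstable direction, whose two unstable branches end at atoms $z_+$ and $z_-$. Let $n$ be its unit normal on the side of the first branch, and put

$$e=z_+-z_-,\qquad m=\tfrac12(z_++z_-).$$

For $x\in\Gamma$, transport the normal along the orbit by

$$\dot\ell=-DV(\Phi_\tau x)^\top\ell,\qquad \ell(0)=n(x).$$

The vector $\ell(\tau)$ remains normal to $\Gamma$ and decays exponentially. Call $x$ *good* if $\Phi_\tau x$ lies in an open null basin for almost every $\tau\ge0$. At a good point, define the shift and the width

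$$A(x)=\int_0^\infty\ell(\tau)\cdot\bigl(m-T_\emptyset(\Phi_\tau x)\bigr)d\tau,\qquad W(x)=\sup_{s\ge0}\int_0^s-\ell(\tau)\cdot e\,d\tau. \tag{4}$$

**Theorem 2 (Wall profile).** *For any finite class and null laws, let $x$ be a good point of a wall. For every $\zeta\ne-A(x)$, under weak guidance,*

$$T_t\bigl(x+\kappa\zeta n(x)\bigr)\to m+e\,\operatorname{clip}_{[-1/2,\,1/2]}\frac{\zeta+A(x)}{W(x)} .$$

*When $W(x)=0$, the right side is the step from $z_-$ to $z_+$ at $\zeta=-A(x)$.*

The proof is in Appendix A.5. The wall moves a distance $\kappa A$ toward the minus side and opens into a linear ramp of width $\kappa W$. The width vanishes if $n\cdot e\ge0$ along the orbit of $x$. It is positive if $n(x)\cdot e<0$.

### 3.3 The output law

We call the class flow *Morse–Smale* if its nonwandering set consists of finitely many hyperbolic zeros whose stable and unstable manifolds meet transversally. This is the usual structural stability condition, without closed orbits.

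The condition concerns only the unguided field and is open in the $C^1$ topology [17]. It holds, for example, for any number of collinear atoms. In that case the distance to the line decays, and (1) shows that every other zero repels along the line.

**Theorem 3 (Output law).** *Suppose that the class and null laws are finite, the class flow is Morse–Smale, and $V_\emptyset\cdot n\ne0$ almost everywhere on each wall. Then, under weak guidance and against every continuous test function,*

$$\frac{(T_t)_\#\mu_0-\mu^c}{\kappa}\ \to\ \sum_\Gamma\Bigl[a_\Gamma\,(\delta_{z_+}-\delta_{z_-})+b_\Gamma\Bigl(\operatorname{Unif}[z_-,z_+]-\tfrac12\delta_{z_+}-\tfrac12\delta_{z_-}\Bigr)\Bigr]. \tag{5}$$

*The sum is over the finitely many walls. The coefficients are the absolutely convergent surface integrals*

$$a_\Gamma=\int_\Gamma h\;n\cdot(m-T_\emptyset),\qquad b_\Gamma=\int_\Gamma\rho_0\,W .$$

*Moreover, $b_\Gamma=0$ if and only if $n\cdot e\ge0$ everywhere on $\Gamma$.*

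The proof is in Appendix A.6. Its main step shows that junctions, where several basins meet, contribute $o(\kappa)$.

Both coefficients are computed from unguided quantities. The first term is the reweighting that guidance is intended to produce. The second consists of outputs on the segment between two training points. Its size does not depend on the null law.

### 3.4 One rare point forces blends

**Theorem 4 (Blends).** *Let $\mu$ be a finite law with at least two atoms, $\mu'$ a finite law for the other classes, and $0<\pi<1$. Set*

$$\mu^c=(1-\eta)\mu+\eta\delta_{z_*},\qquad \mu^\emptyset=\pi\mu^c+(1-\pi)\mu' .$$

*For almost every $z_*\in\mathbb R^d$ and all sufficiently small $\eta>0$,*

$$\liminf_{\kappa\to0}\ \liminf_{t\to\infty}\ \liminf_{\varepsilon\to0}\ \frac1\kappa\int\operatorname{dist}\bigl(T_t(x),\operatorname{supp}\mu^\emptyset\bigr)\,\mu_0(dx)>0 .$$

The proof is in Appendix A.7. Near a rare point, its basin is a thin tube, and one side of the tube has $n\cdot e<0$. For these datasets and every sufficiently small $\kappa>0$, training cannot converge to a map with values in the data.

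### 3.5 Two modes beyond weak guidance

Consider the example of [1], with $0<q<p<1$:

$$\mu^c=p\delta_{ae_1}+(1-p)\delta_{-ae_1},\qquad \mu^\emptyset=q\delta_{ae_1}+(1-q)\delta_{-ae_1}.$$

Write $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, so that $V=(f(u,v),-v)$. The separating-graph lemma of [1] shows that the class and null basins are divided by smooth graphs $u=s_p(v)$ and $u=s_q(v)$, with $s_p<s_q$. On the axis, $f$ vanishes at $-a$ and at $u_p=s_p(0)$, and is negative between them. Put

$$\beta^*=\max_{-a\le u\le u_p}\bigl(-f(u,0)\bigr)>0 .$$

For $0<\beta<\beta^*$, let $u_\beta$ be the largest root of $f(u,0)=-\beta$ below $u_p$. By analyticity, this root is simple except for finitely many $\beta$. When it is simple, the stable manifold of $(u_\beta,0)$ for the field $V+\beta e_1$ is a graph $u=s^\beta(v)<s_p(v)$. Define

$$T^\beta=a\operatorname{sign}\bigl(u-s^\beta(v)\bigr)e_1 .$$

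For small $\beta\le2\kappa a$, these maps and $T^0=T_c$ form the continuum constructed in [1].

Take both smoothings with values in $[-a,a]e_1$, so that $T=Qe_1$. We also allow a *link* $g$: a smooth, strictly increasing function with $g(\pm a)=\pm a$. The correction in (2) becomes $\kappa(g(Q)e_1-N^\varepsilon)$. A link changes neither the loss nor the flow of a map with values in $\{\pm ae_1\}$. Set

$$\bar g=\frac1{2a}\int_{-a}^ag,\qquad \beta=\kappa(a+\bar g).$$

The objective of [1] has $g=\operatorname{id}$ and $\beta=\kappa a$.

**Theorem 5 (Selection and extinction).** *Let $0<\kappa<1$.*

1. *If $\beta<\beta^*$ and $u_\beta$ is simple, then for small $r$,*
$$\lim_{t\to\infty}\limsup_{\varepsilon\to0}\|T_t-T^\beta\|_{L^1(\mu_0)}=0 .$$
*The mass that $T^\beta$ gives to $-ae_1$ is less than $1-p$, and is bounded below by a positive constant independent of $\beta$.*
2. *If $\beta>\beta^*$, then*
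$$\lim_{r\to0}\limsup_{t\to\infty}\limsup_{\varepsilon\to0}\|T_t-ae_1\|_{L^1(\mu_0)}=0 .$$

The proof is in Appendix A.8. The theorem has three consequences.

- **Selection.** The original objective selects the center of the range $0\le\beta\le2\kappa a$. Since $\bar g$ takes every value in $(-a,a)$, a link can select any interior member of the continuum.
- **Only the direction of the preference matters.** The limit is the same for all $q<p$, so the gain in mass does not vanish as $q\uparrow p$.
- **Abrupt extinction.** If $p\ge\frac12$, then $u_p\le0$. Since $-f(u,0)<u+a$ on $(-a,u_p]$, we have $\beta^*<a$. Under the original objective, the minority mass therefore jumps to zero at $\omega^*=a/(a-\beta^*)$.

### 3.6 Removing the blends

Blends arise because nearby inputs inside a wall receive different corrections. This suggests reading the correction at a perturbed input. In the notation of [1], use the guided direction

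$$x_1-x_0+\frac{\kappa}{1-s}\,(T-T_\emptyset)\bigl(I_s+\sqrt\kappa\,\xi\bigr),$$

where $\xi$ is independent and uniform on the unit ball. In (2), this replaces $T-N^\varepsilon$ by its average over $B(x,\sqrt\kappa)$. Sampling still takes one evaluation.

**Theorem 6 (Jittered guidance).** *For this modified flow, Theorems 2 and 3 hold under the same hypotheses, with the same $A$ and $a_\Gamma$, and with $W$ and $b_\Gamma$ replaced by zero in the limits.*

## 4 Limitations and conclusion

**Limitations.** The results concern the function-space flow (2). They do not cover finite networks, or the noisy boundary loss, guidance band and residual normalization of the full recipe in [1]. For general finite data, the output law is obtained only to first order, with a remainder that depends on the dataset. We do not show that the Morse–Smale condition is generic. Theorem 1 constrains limits at strong guidance, but we prove convergence there only for two modes. The jitter has not been tested experimentally.

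**Future work.** Junctions are negligible at first order and need a separate analysis at strong guidance. It also remains to determine how much of the effect in Theorem 4 survives noisy boundary supervision.

**Conclusion.** The loss of a guided Beckmann map does not determine its output law. In the regimes studied here, its training dynamics do. Training positions each wall by the average of the adjacent predictions and opens non-monotone walls into blends. Simple changes to the objective control both effects.

## A Proofs and theoretical analysis

We first prove a comparison lemma and the midpoint rule. We then localize training to the basin boundaries, compute the wall profile and integrate it. The last two subsections treat the rare point and the two modes. Throughout, $R$ bounds the atoms and both smoothings, and $b$ denotes the drift in (2).

### A.1 The ordinary field

The kernel is analytic in $x\ne z$. With $\theta=(x-z)/|x-z|$, it has the two forms

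$$K(x,z)=|x-z|^{-d}\int_{|x-z|}^\infty s^{d-1}\rho_0(z+s\theta)\,ds, \tag{6}$$

$$\frac{K(x,z)}{\rho_0(x)}=\int_0^\infty(1+s)^{d-1}e^{-s\,x\cdot(x-z)-s^2|x-z|^2/2}\,ds .$$

The first gives $V=z_i-x+O(|x-z_i|^d)$ near an atom, with derivative error $O(|x-z_i|^{d-1})$. The second shows that, at infinity, $K/\rho_0\asymp|x|^{-2}$ and its gradient is $O(|x|^{-3})$.

Hence $V$ is $C^1$, globally Lipschitz, and analytic off the atoms. Also $|V(x)+x|\le R$, and $h\le C\rho_0$ outside any neighborhood of the atoms.

### A.2 Comparison with a planar Burgers solution

Fix a nonvanishing $\ell\in C^1([0,L];\mathbb R^d)$, continuous functions $\alpha_0,\alpha_1$ on $[0,L]$, and numbers $y_0$ and $q_-<q_+$. With $\bar q=(q_-+q_+)/2$, set

$$c=y_0-\int_0^L(\alpha_0+\alpha_1\bar q),\qquad w=\max_{0\le s\le L}\int_0^s(-\alpha_1),\qquad P(y)=\operatorname{clip}_{[q_-,q_+]}\Bigl(\bar q+\frac{y-c}{w}\Bigr).$$

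When $w=0$, $P$ is the right-continuous step at $c$.

**Lemma 7 (Planar comparison).** *Let $\nu_k\to0$. Let $Q_k$ be uniformly bounded solutions of*

$$\partial_\tau Q_k+b_k\cdot\nabla Q_k+\nu_k\Delta Q_k=0$$

*on $[0,L]\times B(0,R_k)$, where $R_k\to\infty$ and $|b_k|\le C(1+|\xi|)$. Suppose that, locally uniformly,*

$$\ell\cdot b_k+\dot\ell\cdot\xi\le\alpha_0+\alpha_1Q_k+o(1). \tag{7}$$

*Suppose also that, whenever $\xi_k\to\xi$, the quantity $\limsup Q_k(L,\xi_k)$ is at most $q_+$, and is at most $q_-$ if $\ell(L)\cdot\xi<y_0$. Then*

$$\limsup Q_k(0,\xi_k)\le P\bigl(\ell(0)\cdot\xi\bigr)\qquad\text{whenever }\xi_k\to\xi .$$

Replacing $(Q_k,\ell)$ by $(-Q_k,-\ell)$ gives the corresponding lower bound, with the left-continuous version of $P$.

*Proof.* Increase $q_\pm$ and $\alpha_0$ slightly, decrease $y_0$ slightly, and approximate $\alpha_0,\alpha_1$ by polynomials. We may then assume that, on each compact set and for large $k$, (7) holds without error and the terminal bounds hold with a margin. These changes are removed at the end by upper semicontinuity of $P$ in its argument and parameters.

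*The planar solution.* Let $\Theta_k$ solve

$$\partial_\tau\Theta_k+(\alpha_0+\alpha_1\Theta_k)\partial_y\Theta_k+\nu_k|\ell|^2\partial_y^2\Theta_k=0$$

backward from $\tau=L$. Its terminal value is the step from $q_-$ to $q_+$ at $y_0$, mollified at scale $\nu_k$. Then

$$q_-\le\Theta_k\le q_+,\qquad 0\le\partial_y\Theta_k\le C/\nu_k .$$

The last inequality follows by rescaling $(\tau,y)$ by $\nu_k$, which gives a heat equation with bounded drift and Lipschitz data. The others follow from the maximum principle.

The functions $\Theta_k$ are monotone in $y$ and weakly equicontinuous in $\tau$. By Helly's theorem, a subsequence converges for each $\tau$ at all continuity points of the limit. The entropy inequalities pass to the limit. Since bounded entropy solutions of a scalar conservation law are unique [12], the whole sequence converges.

On each of the finitely many intervals where $\alpha_1$ has one sign, a translation and a time change turn the limit equation into Burgers' equation. Backward in $\tau$, a linear ramp widens at rate $|\alpha_1|(q_+-q_-)$ when $\alpha_1<0$. It narrows at the same rate when $\alpha_1>0$, and remains a shock once its width reaches zero. Its center has velocity $\alpha_0+\alpha_1\bar q$. The limit at $\tau=0$ is therefore $P$.

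*Localization.* Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\mathcal L=\partial_\tau+b_k\cdot\nabla+\nu_k\Delta$. Let $\dot\varrho=\Lambda(1+\varrho)$, with $\varrho(0)$ larger than $\langle\xi\rangle$ at the target point. On the compact region $\{\langle\xi\rangle\le\varrho(\tau)+1\}$, put

$$\psi=e^{(\langle\xi\rangle-\varrho)/\nu_k},\qquad D=Q_k-\Theta_k(\tau,\ell\cdot\xi)-\psi .$$

We have $\mathcal L\psi\le\nu_k^{-1}(-\dot\varrho+|b_k|+1+d\nu_k)\psi$. For $\Lambda$ large, independently of $k$, this gives $-\mathcal L\psi\ge|\alpha_1|\,\partial_y\Theta_k\,\psi$. By (7),

$$\mathcal LD\ge-\alpha_1\partial_y\Theta_k\,(D+\psi)-\mathcal L\psi\ge-\alpha_1\partial_y\Theta_k\,D .$$

For large $k$, $D\le0$ on the terminal and lateral boundaries. The maximum principle gives $D\le0$ throughout the region. Since $\psi\to0$ near the target point, the claim follows. ∎

### A.3 Proof of Theorem 1

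Put $\alpha=n\cdot(V-\kappa T_\emptyset)(x_0)$ and $w_\pm=n\cdot T_\pm$. Let $M$ be the upper limit of $n\cdot T_k(t,x)$ as $k\to\infty$ and $(t,x)\to(0,x_0)$. Along a subsequence, choose $(t_k,x_k)$ attaining it.

Take $\delta_k\to0$ so slowly that $\varepsilon_k+|x_k-x_0|=o(\delta_k)$ and that

$$\widetilde T_k(\tau,\xi)=T_k(t_k-\delta_k\tau,\,x_0+\delta_k\xi)$$

converges to $T_\pm$, locally uniformly on $\{\pm n\cdot\xi>0\}$. Every component of $\widetilde T_k$ solves the equation of Lemma 7 with $L=1$ and $\nu_k=\varepsilon_k/\delta_k$. For $Q_k=n\cdot\widetilde T_k$,

$$n\cdot b_k=\alpha+\kappa Q_k+o(1).$$

*There is no overshoot.* Suppose $M>w^*:=\max(w_+,w_-)$. Apply Lemma 7 with $y_0=0$ and $(q_-,q_+)=(w^*,M)$, at the points $(x_k-x_0)/\delta_k\to0$. It requires $P(0)=M$.

For $\ell=n$, this means $\alpha+\kappa(M+w^*)/2\ge0$. For $\ell=-n$, it means $\alpha+\kappa M\le0$. These inequalities contradict $M>w^*$. The same argument excludes values below $\min(w_+,w_-)$.

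*The jump conditions.* Both bounds of Lemma 7 now apply with the states $w_\pm$.

- If $w_+>w_-$, take $\ell=n$. The limit at $\tau=0$ is a step at $-\alpha-\kappa(w_++w_-)/2$. It is also a step at zero, which proves (3).
- If $w_+<w_-$, take $\ell=-n$. The limit is then a continuous ramp, a contradiction.
- If $w_+=w_-$, then $n\cdot b_k\to\alpha':=\alpha+\kappa w_+$ locally uniformly. Apply the lemma to $(T_+-T_-)\cdot\widetilde T_k$, with $\ell=n$ and $\alpha_1=0$, using a uniform bound as the other state. If $\alpha'<0$, the upper bound carries the minus value into $\{n\cdot\xi>0\}$. If $\alpha'>0$, the lower bound carries the plus value into $\{n\cdot\xi<0\}$. Both are impossible, so $\alpha'=0$. ∎

### A.4 Localization to the basin boundaries

Let $X$ solve $dX_\tau=b(t-\tau,X_\tau)\,d\tau+\sqrt{2\varepsilon}\,d\mathsf B_\tau$ from $x$. Stop it at the time $\tau_*$ when it hits a boundary ball or reaches time $t$. Itô's formula gives

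$$T(t,x)=\mathbb E\,T(t-\tau_*,X_{\tau_*}). \tag{8}$$

Thus $|T|\le R$ and $|b-V|\le2R\kappa$.

A *$\kappa$-path* is an absolutely continuous curve with $|\dot X-V(X)|\le3R\kappa$. For bounded $t$, with probability tending to one as $\varepsilon\to0$, the curve $X-\sqrt{2\varepsilon}\,\mathsf B$ is a $\kappa$-path up to time $\tau_*$, uniformly close to $X$. This holds uniformly in $x$, because $V$ is Lipschitz.

Assume $6R\kappa<r_0$. Then $\kappa$-paths in $B(z_i,3r_0)$ enter $B(z_i,r_0)$ and stay there. Let $U_\kappa$ be the set of starting points of $\kappa$-paths that never enter any $B(z_i,r_0)$. By Arzelà–Ascoli, $U_\kappa$ is closed.

**Lemma 8 (Decided inputs).** *For each compact $E$ disjoint from $U_\kappa$, there is $L$ such that $T_t\to T_c$ as $\varepsilon\to0$, uniformly on $E$ and for $t$ in bounded subsets of $[L,\infty)$.*

*Proof.* By Arzelà–Ascoli, all $\kappa$-paths from $E$ have entered the balls by a common time $L$. The set reachable from $x$ at time $L$ is connected and contains $\Phi_Lx$. It therefore lies in the ball about $T_c(x)$, and no $\kappa$-path from $x$ comes within $3r_0$ of another atom. Hence $X_{\tau_*}\in B(T_c(x),2r_0)$ with probability tending to one, and (8) applies. ∎

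**Lemma 9 (Walls).** *A wall $\Gamma$ is an embedded hypersurface, relatively open in $S$, and $\ell(\tau)$ decays exponentially. Each compact $E\subset\Gamma$ has a compact neighborhood $E'$ and a constant $C_E$ such that, for small $\kappa$:*

1. *$U_\kappa\cap E'$ lies within distance $C_E\kappa$ of $\Gamma$;*
2. *$\operatorname{dist}(T_t,[z_-,z_+])\to0$ as $\varepsilon\to0$, uniformly on $E'$ for bounded $t$.*

*Proof.* Near the saddle, let $\phi$ be a smooth defining function of the local stable manifold, positive on the plus side. Invariance gives $V\cdot\nabla\phi=\lambda\phi$, where the smooth function $\lambda$ equals the unstable eigenvalue at the saddle. Let $\chi$ be the stable coordinate, with an adapted norm.

Choose a small box $\{|\phi|\le\delta,\ |\chi|\le\delta\}$ on which $\lambda\ge\lambda_0>0$. Its points with $\pm\phi>0$ follow the corresponding unstable branch into the open basin of $z_\pm$. This proves the first assertion near the saddle, and the flow carries it to all of $\Gamma$. Along an orbit of $\Gamma$ in the box, $\ell$ is a constant positive multiple of $e^{-\int\lambda}\nabla\phi$, so it decays exponentially.

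For small $\kappa$, no $\kappa$-path leaves the box through $|\chi|=\delta$. Inside the box,

$$\tfrac d{d\tau}|\phi|\ge\lambda_0|\phi|-C\kappa .$$

A path with $|\phi|\ge2C\kappa/\lambda_0$ therefore exits through a face $\phi=\pm\delta$. These faces are compact subsets of the two basins. For small $\kappa$, every $\kappa$-path from them stays in a compact part of the basin and reaches its atom's ball.

All $\kappa$-paths from a small neighborhood $E'$ are in the box at a common time. By Gronwall's inequality they stay near $\Gamma$ until then, and arrive with $|\phi|\ge c\operatorname{dist}(x,\Gamma)-C\kappa$. This proves (1).

These paths remain for all time in a compact subset of the union of $\Gamma$ and the two basins. There the initial and boundary values are within $o(1)$ of $[z_-,z_+]$, so (8) proves (2). ∎

**Lemma 10 (Good points).** *If $\Gamma'\subset\Gamma$ is relatively open and forward invariant, and $V_\emptyset\cdot n\neq0$ almost everywhere on $\Gamma'$, then almost every point of $\Gamma'$ is good.*

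*Proof.* The complement $S_\emptyset$ of the null basins is Lebesgue null and invariant under the null flow. In a flow box where $V_\emptyset\cdot n\ne0$, this forces $\Gamma'\cap S_\emptyset$ to have zero area. Each $\Phi_\tau$ is a diffeomorphism of $\Gamma$, so Fubini's theorem gives the claim. ∎

### A.5 Proof of Theorem 2 and of its jittered version

Let $E$ be the closure of the forward orbit $x(\tau)=\Phi_\tau x$. Suppose the conclusion fails. Then there are $\kappa_k\to0$ for which the error exceeds a fixed constant, at arbitrarily large $t$ and then arbitrarily small $\varepsilon$.

By Lemmas 8 and 9, we can choose such $t_k,\varepsilon_k$ so that $\nu_k=\varepsilon_k/\kappa_k^2\to0$ and, on $[t_k-k,t_k]\times E'$:

- $T$ is within $1/k$ of $[z_-,z_+]$;
- $T$ is within $1/k$ of $T_c$ wherever the distance to $\Gamma$ is at least $2C_E\kappa_k$.

Define

$$Q_k(\tau,\xi)=\frac{e}{|e|^2}\cdot\Bigl(T\bigl(t_k-\tau,\,x(\tau)+\kappa_k\xi\bigr)-m\Bigr).$$

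The case $e=0$ already follows from Lemma 9. For each fixed $L$, the function $Q_k$ solves the equation of Lemma 7, with

$$b_k=\frac{b-V(x(\tau))}{\kappa_k}=DV(x(\tau))\,\xi+m+eQ_k-N^{\varepsilon_k}+o(1)$$

locally uniformly. Here $b$ and $N^{\varepsilon_k}$ are evaluated at $x(\tau)+\kappa_k\xi$. The equation for $\ell$ cancels the linear term:

$$\ell\cdot b_k+\dot\ell\cdot\xi=\ell\cdot(m-N^{\varepsilon_k})+(\ell\cdot e)\,Q_k+o(1). \tag{9}$$

Since $x$ is good, $N^{\varepsilon_k}\to T_\emptyset(x(\tau))$ locally uniformly for $\tau$ in an open set of full measure. The first term on the right of (9) is also bounded. It therefore has continuous asymptotic upper and lower bounds $\alpha_0$ whose integrals are arbitrarily close to $\int_0^L\ell\cdot(m-T_\emptyset)$.

At $\tau=L$, we have $|Q_k|\le\frac12+o(1)$, and $Q_k\to\pm\frac12$ where $\pm\ell(L)\cdot\xi>2C_E|\ell(L)|$. Apply both bounds of Lemma 7 at $\xi=\zeta n(x)$, with

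$$q_\pm=\pm\tfrac12,\qquad \alpha_1=\ell\cdot e,\qquad y_0=\mp2C_E|\ell(L)| .$$

As $L\to\infty$, we have $\ell(L)\to0$. Both centers tend to $-A(x)$ and both widths to $W(x)$. This contradicts the choice of the sequence.

For the jittered flow, Appendix A.4 is unchanged, since it uses only the bound on $b-V$. A ball of radius $\sqrt{\kappa_k}$ centered within $O(\kappa_k)$ of $\Gamma$ is asymptotically bisected by $\Gamma$. The strip of width $O(\kappa_k)$ occupies a vanishing fraction of it. The average of $T$ over the ball therefore tends to $m$, while that of $N^{\varepsilon_k}$ has the same limit as before. So (9) holds without the term in $Q_k$, and Lemma 7 applies with $\alpha_1=0$. ∎

### A.6 Junctions and the global law

Assume that the flow is Morse–Smale. Define the *index* of a point as the unstable dimension of the zero to which it converges. By (1), every zero other than an atom has $\operatorname{tr}DV=\rho_0/h>0$. Thus $S$ is the set of points of positive index.

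By transversality, the points other than $y$ in the unstable manifold of a zero $y$ have smaller index than $y$. In particular, the points of index one are exactly the walls. Write $S^\delta$ for the closed $\delta$-neighborhood of $S$.

#### A.6.1 Junctions carry no first-order volume

**Lemma 11.** *The measures $\delta^{-1}\mathbf 1_{S^\delta}\,dx$ are locally bounded, uniformly in $\delta>0$. Each of their vague limits as $\delta\to0$ is carried by the walls.*

*Proof.* We prove the following statement by induction on $j$.

$(\mathrm H_j)$ Let $x$ have index $j$. Let $F$ be a $C^1$ map from a Euclidean ball to $\mathbb R^d$, with $F(0)=x$, transverse at $0$ to the stable manifold through $x$. Then there are a neighborhood $O$ of $0$ and a constant $C$ such that

$$\operatorname{vol}\bigl(O\cap\widetilde F^{-1}(S^\delta)\bigr)\le C\delta$$

for all $\delta>0$ and all $\widetilde F$ sufficiently $C^1$-close to $F$.

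For $j=1$, this holds because $S$ is locally a hypersurface. Let $j\ge2$, and let $y$ be the limit of $x$.

*Graph transform.* Near $y$, choose adapted coordinates $(\xi,w)\in\mathbb R^{d-j}\times\mathbb R^j$ in which the stable manifold is $\{w=0\}$ and the unstable manifold is $\{\xi=0\}$. A *plaque* is a graph $\xi=\gamma(w)$ over $|w|\le\rho$, with $\gamma$ small in $C^1$. For small $\rho$, the graph transform of $\Phi_1$ has the following standard properties [19], with some $\vartheta<1$.

- The $k$-th image of a plaque contains a plaque $\gamma_k$. All $\gamma_k$ are as $C^1$-small as desired if $\gamma$ is small enough.
- The pullback $G_k$ from $\gamma_k$ to $\gamma$, written in the $w$ coordinate, fixes $0$ and is $\vartheta^k$-Lipschitz.
- For two plaques, $\|\gamma_k-\gamma_k'\|_\infty+\|G_k-G_k'\|_\infty\le C\|\gamma-\gamma'\|_\infty$.

The last bound follows from the one-step bounds by summing a geometric series.

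Choose $\rho_1>0$ so that every orbit on the plaques that starts with $0<|w|\le\rho_1$ visits the annulus $\mathcal A=\{\rho_1\le|w|\le\rho/2\}$ at an integer time. A slightly larger annulus in the unstable manifold meets only stable manifolds of smaller index, and meets them transversally. The induction hypothesis and compactness bound the volume of its intersection with $S^\sigma$ by $C\sigma$, and the same holds on all nearby plaques. By a packing argument, the set

$$E_k(\sigma)=\{w\in\mathcal A:(\gamma_k(w),w)\in S^\sigma\}$$

is covered by $C(1+\sigma^{1-j})$ balls of radius $\sigma$, uniformly in $k$ and $\sigma$.

*Covering a plaque.* Fix a small $\varrho$ and let $\delta\le\varrho$. Suppose that $(\gamma(w),w)$, with $|w|\le\varrho$, is within $\delta$ of a point $s\in S$. Then $s$ lies on a translate $\gamma'$ of $\gamma$, with $\|\gamma-\gamma'\|_\infty\le C\delta$.

Either $|w|\le C\delta$, or the orbit of $s$ visits $\mathcal A$ at a time $k$ with

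$$c\log(1/\varrho)\le k\le C\log(1/\delta).$$

Since $S$ is invariant, the third property places $w$ within $C\delta$ of $G_k(E_k(C\delta))$. Cover $E_k(C\delta)\subset E_k(C\delta\vartheta^{-k})$ at scale $C\delta\vartheta^{-k}$ and apply $G_k$. This covers the points with exit time $k$ by $C\bigl(1+(\vartheta^k/\delta)^{j-1}\bigr)$ balls of radius $C\delta$. Summing over $k$ gives

$$\operatorname{vol}_j\{|w|\le\varrho:(\gamma(w),w)\in S^\delta\}\le C\delta^j\log(1/\delta)+C\varrho^{c}\delta, \tag{10}$$

with $c>0$ and $C$ independent of $\gamma$, $\varrho$ and $\delta$.

*Conclusion.* Slice the domain of $F$ into parallel $j$-planes, with the central slice transverse to the stable manifold. The inclination lemma [19] states that forward images of such a disc contain discs converging in $C^1$ to the local unstable manifold. After a fixed time, the image of the central slice therefore contains a plaque. So do the images of nearby slices under nearby maps $\widetilde F$. The flow over this time is bi-Lipschitz and preserves $S$, so (10) and Fubini's theorem prove $(\mathrm H_j)$.

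Taking $F$ to be a translation gives the local bound of the lemma. For $j\ge2$, let $\delta\to0$ and then $\varrho\to0$ in (10). This shows that a vague limit gives no mass to a neighborhood of $x$ within its stable manifold. Countably many such neighborhoods cover the points of index at least two. ∎

#### A.6.2 The undecided set

We use two published results. Morse–Smale flows on closed manifolds are structurally stable [17]. Structurally stable flows have Lipschitz shadowing [18]: for small $\delta$, a curve that deviates from the flow by at most $\delta$ on every unit time interval stays within $C\delta$ of a reparametrized true orbit.

To apply them, change $V$ to $-x$ outside a large ball, keeping it inward-pointing in the transition region. Adding a source at infinity gives a Morse–Smale flow on the sphere. An orbit that shadows a $\kappa$-path avoiding the balls $B(z_i,r_0)$ cannot converge to an atom. Hence $U_\kappa\subset S^{C\kappa}$ in the ball of radius $4R+1$.

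Every $\kappa$-path from $B(0,\varrho)$, $\varrho\geq1$, lies in that ball at time $\log\varrho$. Since $V$ is Lipschitz, Gronwall's inequality and Lemma 11 give

$$\operatorname{vol}\bigl((U_\kappa\cup S^\kappa)\cap B(0,\varrho)\bigr)\le C\varrho^C\kappa. \tag{11}$$

The measures $\kappa^{-1}\mathbf 1_{U_\kappa}\mu_0$ are therefore bounded and tight, and their limits are carried by the walls. Estimate (11) also gives $\int_\Gamma h\le C\int_\Gamma\rho_0<\infty$.

#### A.6.3 Proof of Theorems 3 and 6

Let $\varphi$ be continuous. We must evaluate

$$\kappa^{-1}\int\bigl(\varphi(T_t)-\varphi(T_c)\bigr)\,d\mu_0 .$$

For each fixed $\kappa$, Lemma 8 shows that the complement of $U_\kappa$ contributes nothing in the two inner limits. Along any sequence $\kappa\to0$, pass to a subsequence on which $\kappa^{-1}\mathbf 1_{U_\kappa}\mu_0$ converges. By Appendix A.6.2, up to an arbitrarily small error, we may insert a cutoff supported near a compact part of the walls.

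On its support, use the normal coordinates $x+\kappa\zeta n(x)$. By Lemma 9, only bounded $\zeta$ contribute. By Lemma 10, Theorem 2 applies at almost every $(x,\zeta)$. The integral over $\zeta$ of the limiting integrand is

$$A\,\bigl(\varphi(z_+)-\varphi(z_-)\bigr)+W\Bigl(\int_0^1\varphi(z_-+se)\,ds-\frac{\varphi(z_+)+\varphi(z_-)}2\Bigr).$$

Dominated convergence gives the integral of this expression against $\rho_0$ and the cutoff.

It remains to remove the cutoff and identify $\int_\Gamma\rho_0A$. The surface Jacobian of $\Phi_\tau$ on $\Gamma$ is $|\ell(\tau)|\det D\Phi_\tau$. By (1), the function $H(\tau)=h(\Phi_{-\tau}x)\det D\Phi_{-\tau}(x)$ satisfies

$$H'=-\rho_0(\Phi_{-\tau}x)\det D\Phi_{-\tau}(x)\le-cH,$$

so it tends to zero. Changing variables and integrating in $\tau$ gives, for measurable $F\ge0$,

$$\int_\Gamma\rho_0(x)\int_0^\infty|\ell(\tau)|\,F(\Phi_\tau x)\,d\tau=\int_\Gamma hF .$$

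The choice $F=1$ shows that $\rho_0A$ and $\rho_0W$ are integrable, so the cutoff can be removed. The positive and negative parts of $F=n\cdot(m-T_\emptyset)$ give $\int_\Gamma\rho_0A=a_\Gamma$. This proves (5).

If $n\cdot e\ge0$ on $\Gamma$, then $W=0$. Otherwise $W>0$ on the nonempty open set where $n\cdot e<0$. This proves the last assertion of Theorem 3. Using the jittered profile of Appendix A.5 in the same argument proves Theorem 6. ∎

### A.7 Proof of Theorem 4

*Choice of the point.* Let $J_\mu$ and $J_{\mu'}$ be the currents of $\mu$ and $\mu'$. Almost every $z_*$ is not an atom and has three properties:

- it lies in the $\mu$-basin of an atom $z_-$;
- $U=J_\mu(z_*)$ is not parallel to $e=z_*-z_-$;
- $U'=J_{\mu'}(z_*)\ne0$.

The first follows from [2]. For the second, $J_\mu(x)\wedge(x-z_-)$ is analytic off the atoms, and by (6) it does not vanish identically near any other atom. The third also follows from analyticity.

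*The field near the rare point.* Put $\delta=\eta^{1/(d-1)}$ and $x=z_*+\delta\xi$. By (6), the class current converges smoothly on compact subsets of $\{\xi\ne0\}$ to

$$F(\xi)=U-k(\theta)\frac{\xi}{|\xi|^d},\qquad \theta=\frac\xi{|\xi|},\qquad k(\theta)=\int_0^\infty s^{d-1}\rho_0(z_*+s\theta)\,ds>0 .$$

The field $F$ vanishes at the point $\xi_0$ on the ray through $U$ with $|\xi_0|^{d-1}=k/|U|$. Its eigenvalues there are $(d-1)k/|\xi_0|^d$, and $-k/|\xi_0|^d$ with multiplicity $d-1$. One unstable branch goes to the origin, and the other goes to infinity along the ray.

Each half-plane bounded by the axis $\mathbb RU$ is invariant. Let $\vartheta$ be the angle between $\xi$ and $U$, and let $\varrho=|\xi|\sin\vartheta$. Then

$$\dot\vartheta=-|U|\sin\vartheta/|\xi|,\qquad \dot\varrho=-k\varrho/|\xi|^d .$$

Integrating in each half-plane, the stable manifold of $\xi_0$ is given by

$$\varrho^{d-1}=\frac{d-1}{|U|}\int_0^\vartheta k\,\sin^{d-2}\vartheta'\,d\vartheta',\qquad 0\le\vartheta<\pi .$$

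It is a smooth radial graph over all directions except that of $-U$. Its normal $n$ on the side of the origin satisfies $n\cdot\xi<0$. Hence $n\cdot e<0$ where the ray through $e$ meets it. Likewise $n\cdot U'\ne0$ where one of the rays through $\pm U'$ meets it.

*Persistence.* For small $\eta$, the saddle and compact parts of its invariant manifolds persist in $C^1$. By (6), the current points inward on a fixed small $\xi$-ball, so the inner branch ends at $z_*$.

Fix a large $\Lambda$. The outer branch reaches $|\xi|=\Lambda$ near the ray through $U$. On $\{|\xi|\ge\Lambda/2\}$, the rare atom contributes $O(\Lambda^{1-d})$ to the current. So $U\cdot\xi$ keeps increasing until the branch leaves a fixed neighborhood of $z_*$. By Gronwall's inequality, the branch follows the $\mu$-orbit of $z_*$, which does not return to $z_*$, into an attracting ball about $z_-$. Choosing $\Lambda$ large and then $\eta$ small, we obtain a wall $\Gamma$ with $z_+=z_*$.

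Let $\Gamma'$ be a backward image of a small local stable disc, large enough to contain a point with $n\cdot e<0$ and a point with $n\cdot J_{\mu'}\ne0$. It is connected, analytic, forward invariant, and within $O(\delta)$ of $z_*$. Since the class current is tangent to $\Gamma$, linearity gives

$$J_\emptyset\cdot n=(1-\pi)\,J_{\mu'}\cdot n\quad\text{on }\Gamma' .$$

This analytic function is not identically zero, so it is nonzero almost everywhere. By Lemma 10, almost every point of $\Gamma'$ is good.

Finally, let $\Gamma''$ be a nonempty open set with compact closure in $\Gamma'\cap\{n\cdot e<0\}$. Then $W>0$ on $\Gamma''$. Theorem 2 and Fatou's lemma in normal coordinates bound the limit in Theorem 4 below by

$$\int_{\Gamma''}\rho_0W\cdot\int_0^1\operatorname{dist}\bigl(z_-+se,\operatorname{supp}\mu^\emptyset\bigr)\,ds>0 .\qquad∎$$

### A.8 Proof of Theorem 5

The maximum principle gives $|Q|\le a$. For a moving graph $u=\sigma(t,v)$, put

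$$\mathcal F[\sigma]=\partial_t\sigma+v\cdot\nabla\sigma+f(\sigma,v)+\beta .$$

#### A.8.1 Barriers

**Lemma 12.** *Let $R_1$ be sufficiently large, and let $\sigma$ be smooth on $[0,t_1]\times\{|v|\le R_1\}$. Suppose its graph lies strictly below $s_q$ and strictly separates the two boundary balls, with the ball about $ae_1$ above it.*

*If $\sigma(0,\cdot)>s_p$ and $\mathcal F[\sigma]>0$, then $Q(t_1,x)\to a$ as $\varepsilon\to0$, for $|x|<R_1$ with $u>\sigma(t_1,v)$. If both inequalities are reversed, then $Q(t_1,x)\to-a$ for $|x|<R_1$ with $u<\sigma(t_1,v)$.*

*Proof.* Let $\Psi$ solve $\Psi'=\kappa\int_{-a}^{\Psi}(\bar g-g)$ with $\Psi(0)=0$. The right side is positive on $(-a,a)$ and has simple zeros at $\pm a$. So $\Psi$ increases from $-a$ to $a$, its derivative decays exponentially, and $\Psi''=\kappa(\bar g-g(\Psi))\Psi'$.

With $G=1+|\nabla\sigma|^2$ and small $\delta>0$, define

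$$\underline Q=\Psi\Bigl(\frac{u-\sigma}{\varepsilon G}\Bigr)-\delta(1+t)-\psi,\qquad \psi=2a\exp\frac{|x|^2-R_1^2}{2R_1\varepsilon}.$$

For small $\varepsilon$, we have $\underline Q<Q$ initially, on the boundary balls, and on $|x|=R_1$.

At a first interior contact, $(b\cdot\nabla+\varepsilon\Delta-\partial_t)\underline Q\le0$. Since $Q=\underline Q$ there, direct differentiation bounds the same quantity below by

$$\frac{\Psi'}{\varepsilon G}\Bigl[\mathcal F[\sigma]-\kappa(N^\varepsilon\cdot e_1+a)-C\bigl(|u-\sigma|+\delta+\varepsilon\bigr)\Bigr]+\delta+\frac\psi\varepsilon\Bigl(\frac{|x|^2}{R_1}-C_0\Bigr).$$

Here $C$ is independent of $\delta$ and $\varepsilon$, and $C_0$ depends only on $a$, $g$ and $d$.

In a fixed thin strip around the graph, $N^\varepsilon\to-ae_1$, so the square bracket is positive for small $\delta$ and $\varepsilon$. Outside the strip, $\Psi'/\varepsilon\to0$. If $R_1>4C_0$, the last term is nonnegative on $|x|\ge R_1/2$ and tends to zero elsewhere. The whole expression is therefore positive, so there is no contact.

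Letting $\varepsilon\to0$ and then $\delta\to0$ proves the first claim. For the second, add the two penalty terms to $\Psi$ instead of subtracting them. ∎

#### A.8.2 Selection

Let $\beta<\beta^*$. Solve $\mathcal F[\sigma]=0$ with $\sigma(0,\cdot)=s_p$, using the characteristics

$$\dot u=-f(u,v)-\beta,\qquad \dot v=v .$$

Since $s_p$ is invariant when $\beta=0$, comparison gives $\sigma\le s_p<s_q$.

Let $u_*\in(-a,u_p)$ satisfy $f(u_*,0)=-\beta^*$. The gradient of $f$ vanishes at $(u_*,0)$. Hence there are $C_1,\rho>0$, independent of $\beta$, such that on the paraboloid $u=u_*-C_1|v|^2$, $|v|\le\rho$,

$$\tfrac d{dt}\bigl(u+C_1|v|^2\bigr)=-f-\beta+2C_1|v|^2\ge\beta^*-\beta>0 .$$

Decrease $\rho$ so that the paraboloid lies below $s_p$. Since $|v|$ increases along characteristics,

$$\sigma(t,v)\ge u_*-C_1|v|^2\qquad(|v|\le\rho,\ t\ge0). \tag{12}$$

For small $r$, the front therefore separates the boundary balls, and it is smooth.

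Apply Lemma 12 to the fronts with parameter $\beta\mp\delta$ and initial value $s_p\pm\delta$, and let $\delta\to0$. For each fixed $t$, this gives $Q(t,x)\to a\operatorname{sign}(u-\sigma(t,v))$ off the front.

On the axis, the characteristic from $u_p$ decreases to $u_\beta$. The characteristic that reaches a given $v$ at time $t$ starts at transverse position $e^{-t}v$. For large $t$, it therefore enters a small box about $(u_\beta,0)$ after a bounded time. In this box $\partial_uf\ge c>0$, so its distance to $s^\beta$ decays exponentially. It leaves the box only a bounded time before $t$, if at all. Hence $\sigma(t,v)\to s^\beta(v)$.

Dominated convergence gives the limit in $L^1(\mu_0)$. The two mass bounds follow from $s^\beta<s_p$ and from (12).

#### A.8.3 Extinction

Let $\beta>\beta'>\beta^*$. Since $f\ge0$ for $u\le-a$, there are $c_0,\rho>0$ such that $f+\beta'\ge c_0$ on

$$\{u\le-a\}\cup\{u\le s_p(v)+\rho,\ |v|\le\rho\}.$$

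For small $r$, choose a smooth cutoff $0\le\chi\le1$ that vanishes on $\{u\le-a+2r,\ |v|\le2r\}$ and equals one outside $\{u\le-a+3r,\ |v|\le3r\}$. Move the graph $s_p+\delta$ by

$$\dot u=-\chi\,(f+\beta'),\qquad \dot v=v .$$

The resulting front satisfies

$$\mathcal F[\sigma]=(1-\chi)(f+\beta')+\beta-\beta'>0 .$$

By uniqueness for the ODE, it never enters the smaller cylinder. When $\delta=0$ it stays at or below $s_p$, so on any fixed compact range of $(t,v)$ it satisfies the hypotheses of Lemma 12 for small $\delta>0$.

Fix $v\ne0$, take $3r<|v|$, and take $t$ so large that $e^{-t}|v|\le3r$. The characteristic moves left with speed at least $c_0$ while its transverse radius is between $3r$ and $\min(|v|,\rho)$. For small $r$, this takes it below $-a$, after which it continues to move left. Thus

$$\sigma(t,v)\le C-c_0\log\frac{\min(|v|,\rho)}{3r}.$$

The right side tends to $-\infty$ as $r\to0$. Lemma 12 and dominated convergence prove the second part of Theorem 5. ∎
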